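# A Short Proof of Consistency for Multivariate $L_2$Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof that multivariate $L_2$Boosting is consistent for high-dimensional linear models whose coefficients are bounded in $\ell_1$-norm. It rests on one deterministic inequality, obtained by summing the decreases of the loss and using the divergence of the harmonic series. No population algorithm and no approximation theorem for greedy algorithms is needed. The theorem of Lutz and Bühlmann (2006) is false as printed, because finitely many error moments cannot control exponentially many responses. We give a counterexample and prove the conclusion under a condition on the noise that is also necessary. This condition follows from the printed assumptions if the number of responses is $o(n^{s-1})$, where $s$ is the order of the bounded error moments, and that range is sharp. It holds for almost exponentially many responses if the errors are sub-exponential. The same inequality handles vector autoregressions.

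*Key words and phrases:* Consistency, high-dimensional response, $L_2$Boosting, matching pursuit, vector autoregression.

## 1. Introduction

$L_2$Boosting (Friedman (2001)) repeatedly regresses the current residuals on the single best predictor. In signal processing it is called matching pursuit (Mallat and Zhang (1993)). Bühlmann (2006) proved its consistency for almost exponentially many predictors under an $\ell_1$-bound on the coefficients. Lutz and Bühlmann (2006), henceforth LB, stated the corresponding result for a response whose dimension grows equally fast. Their proof follows that of Bühlmann (2006). It compares the sample algorithm with a population algorithm, bounds the discrepancy by induction, verifies that the selected variables are weakly greedy for the population, and then applies the convergence rate of Temlyakov (2000).

Later analyses include Bühlmann and van de Geer (2011, Chapter 12) for the in-sample error, Champion, Cierco-Ayrolles, Gadat and Vignes (2014) for multi-task variants, and Luo, Spindler and Kück (2016) under eigenvalue conditions. The most direct argument we know, and the closest to ours, is that of Sancetta (2016) for a univariate response. He works with the sample algorithm and uses two ingredients. His Lemma 4 extends the convergence rate of DeVore and Temlyakov (1996) to noisy data, and his Lemma 8 shows that the coefficients grow sublinearly in the number of steps.

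We show that the first ingredient can be dropped, because the computation that bounds the coefficients already gives convergence. Apart from noise terms, the argument is as follows. Let $a_l$ be the largest residual correlation at step $l$. Each step lowers the loss by a multiple of $a_l^2$, so $\sum a_l^2$ is bounded. Hence the $\ell_1$-norm of the error at step $l$ is $O(\sqrt l)$, and the excess loss is $O(a_l\sqrt l)$. Since $\sum 1/l$ diverges, $la_l^2$ must be small for some $l$. The loss never increases afterwards.

This use of square summability is a finite form of an idea of Jones (1987), who used $\liminf_l a_l\sum_{i\le l}a_i=0$ to prove convergence of noiseless projection pursuit. Bounding the error by the largest correlation times an $\ell_1$-norm is as in DeVore and Temlyakov (1996). The passage from sample to population norms is as in Greenshtein and Ritov (2004). Our contribution is to combine these into a short bound, Lemma 1, that includes the noise and is free of both dimensions.

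One qualification is unavoidable. Theorem 1 of LB cannot be proved exactly as printed, since it has counterexamples (Section 4.1); we know of no earlier mention of this. We keep the assumptions, estimator and error measure of LB, and determine exactly when consistency holds.

## 2. The Multivariate Linear Model

The observations follow

$$\mathbf y_{(i)}=\mathbf f(\mathbf x_{(i)})+\mathbf e_{(i)},\qquad \mathbf f(\mathbf x)=\mathbf B^T\mathbf x,\qquad i=1,\dots,n,\tag{2.1}$$

with $\mathbf B\in\mathbb R^{p_n\times q_n}$. The predictors are i.i.d. and scaled so that $\mathbb E x_{(1)j}^2=1$. The errors are i.i.d., centered and independent of the predictors. The whole model may depend on $n$. We write $\mathbf Y$ and $\mathbf E$ for the $n\times q_n$ matrices of responses and errors.

## 3. Componentwise $L_2$Boosting

### 3.1. The loss

Let $\boldsymbol\Gamma$ be a non-random positive definite working covariance matrix, and put $\boldsymbol\Omega=\boldsymbol\Gamma^{-1}$. Define

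$$\langle \mathbf h,\mathbf h'\rangle=\mathbb E_{\mathbf x}[\mathbf h(\mathbf x)^T\boldsymbol\Omega\,\mathbf h'(\mathbf x)],\qquad \langle \mathbf h,\mathbf h'\rangle_{(n)}=n^{-1}\sum_{i=1}^n\mathbf h(\mathbf x_{(i)})^T\boldsymbol\Omega\,\mathbf h'(\mathbf x_{(i)}),$$

where $\mathbf x$ is a copy of $\mathbf x_{(1)}$ independent of the data. The associated norms are $\|\cdot\|$ and $\|\cdot\|_{(n)}$. In the sample inner product we identify a function with its matrix of values, so that $\mathbf Y$ and $\mathbf E$ are also admissible arguments. The loss of a fit $\mathbf h$ is $\|\mathbf Y-\mathbf h\|_{(n)}^2$.

### 3.2. The algorithm

Let $\mathbf u_k$ be the $k$th unit vector of $\mathbb R^{q_n}$ and $\hat\sigma_j^2=n^{-1}\sum_i x_{(i)j}^2$. The dictionary $\mathcal G$ consists of the functions

$$\mathbf g_{(j,k)}(\mathbf x)=\frac{x_j\,\mathbf u_k}{\hat\sigma_j\sqrt{\Omega_{kk}}},\qquad j\le p_n,\ k\le q_n,$$

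each of sample norm one. Under our assumptions all $\hat\sigma_j$ are positive with probability tending to one, and we work on that event.

Fix a step size $0<\nu\le1$. Starting at $\hat{\mathbf f}^{(0)}=\mathbf 0$, set

$$\hat{\mathbf f}^{(l)}=\hat{\mathbf f}^{(l-1)}+\nu\langle \mathbf Y-\hat{\mathbf f}^{(l-1)},\mathbf g_l\rangle_{(n)}\,\mathbf g_l,\tag{3.1}$$

where $\mathbf g_l$ maximizes $|\langle \mathbf Y-\hat{\mathbf f}^{(l-1)},\mathbf g\rangle_{(n)}|$ over $\mathcal G$, with ties broken arbitrarily. This is the algorithm of LB with their base procedure (3.2).

## 4. Consistency for Independent Observations

The assumptions of LB are as follows. All constants are independent of $n$, $j$ and $k$.

(A1) Both $p_n$ and $q_n$ are $O(\exp(Cn^{1-\xi}))$, where $0<\xi<1$ and $0<C<\infty$.

(A2) $\sum_{j,k}|B_{jk}|\le D$.

(A3) $\sum_v|\Omega_{kv}|\le w$ and $\Omega_{kk}\ge1/w$.

(A4) $|x_{(1)j}|\le K$.

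(A5) $\mathbb E|e_{(1)k}|^s\le M$, where $s>2/\xi$.

We call boosting *consistent* if there is a sequence $\bar m_n\to\infty$ such that

$$\|\hat{\mathbf f}^{(m_n)}-\mathbf f\|^2=o_P(1)\quad\text{for every sequence } m_n\to\infty \text{ with } m_n\le\bar m_n.\tag{4.1}$$

Theorem 1 of LB asserts this convergence, under (A1)–(A5), for some sufficiently slow sequence $m_n\to\infty$. Thus (4.1) implies their conclusion. Whether (4.1) holds is decided by

$$\zeta_n=\max_{j,k}\Big|n^{-1}\sum_{i=1}^n x_{(i)j}(\boldsymbol\Omega\mathbf e_{(i)})_k\Big|.$$

**Theorem 1.** *Assume (A1)–(A5) in model (2.1), and let $0<\nu\le1$. Then boosting is consistent if and only if $\zeta_n=o_P(1)$. In particular, it is consistent in each of the following cases:*

*(a) $q_n=o(n^{s-1})$;*

*(b) $\sup_n\mathbb E\max_k|e_{(1)k}|^s<\infty$;*

*(c) $\sup_{n,k}\mathbb E\exp(c|e_{(1)k}|)<\infty$ for some $c>0$.*

The proof is in Section 7.1. Case (a) asks nothing more of the errors than LB do, and it always includes $q_n=O(n)$. Cases (b) and (c) allow the full growth of both dimensions in (A1). Case (b) is (A5) with the maximum moved inside the expectation. Case (c) includes Gaussian errors with bounded variances and arbitrary correlations.

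**Remark 1.** In place of independence between errors and predictors, the proof needs only that the pairs $(\mathbf x_{(i)},\mathbf e_{(i)})$ are i.i.d. with $\mathbb E[x_{(1)j}e_{(1)k}]=0$. It therefore covers multi-category classification with linear class probabilities (Remark 1 of LB), where the errors are bounded.

### 4.1. Two counterexamples with many responses

**Proposition 1.** *Fix $0<\xi<1$, $s>2/\xi$, $0<\nu\le1$ and a sequence $q_n$ as in (A1).*

*(i) If $q_n/n^{s+1}\to\infty$, there is a model satisfying (A1)–(A5) in which $\inf_{m\ge1}\|\hat{\mathbf f}^{(m)}-\mathbf f\|\to\infty$ in probability. Its error components are i.i.d. with a law that does not depend on $n$.*

*(ii) If $q_n$ is not $o(n^{s-1})$, there is a model satisfying (A1)–(A5) in which $\inf_{m\ge1}\|\hat{\mathbf f}^{(m)}-\mathbf f\|$ is not $o_P(1)$.*

The proof is in Section 7.2. Part (i) contradicts the printed theorem for every choice of $m_n\to\infty$. Part (ii) shows that (a) is the exact range of $q_n$ in which (A1)–(A5) suffice. The faulty step in LB is their Lemma 1(ii), which applies a bound for one sequence of errors to a maximum over $q_n$ such sequences.

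## 5. Consistency for Vector Autoregressions

Consider a centered $q_n$-dimensional process

$$\mathbf x_{(t)}=\sum_{j\ge1}\mathbf A_j\mathbf x_{(t-j)}+\mathbf e_{(t)},\qquad t\in\mathbb Z,\tag{5.1}$$

whose innovations are i.i.d., centered and independent of the past. Now $\mathbf f$ denotes the infinite sum in (5.1). Boosting regresses $\mathbf x_{(t)}$ on its first $p_n$ lags, for $p_n<t\le n$. We use the following conditions.

(B1) The process is strictly stationary, with strong mixing coefficients $\alpha_n(\cdot)$.

(B2) $q_n=O(n^d)$ for some $d>0$.

(B3) $\sum_{j,k,v}|(\mathbf A_j)_{kv}|\le D$.

(B4) For an integer $s>2d$ and some $\gamma>0$,

$$\sup_n\sum_{i\ge1}(i+1)^{s-1}\alpha_n(i)^{\gamma/(2s+\gamma)}<\infty,\qquad \sup_{n,k}\mathbb E|x_{(t)k}|^{4s+2\gamma}<\infty,\qquad\inf_{n,k}\mathbb Ex_{(t)k}^2>0.$$

These are the conditions of Theorem 2 of LB, with two conventions of their proof made explicit. The mixing bound is uniform in $n$, and the lower bound on the variances stands for their scaling of the predictors. A separate moment condition on the innovations is not needed.

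**Theorem 2.** *Assume (B1)–(B4) and (A3), and let $0<\nu\le1$. If $p_n\to\infty$ and $p_n=O(n^{1-\kappa})$ with $2(1+d)/(s+2)<\kappa<1$, then (4.1) holds, the norm being taken over an independent realization of the process.*

The proof is in Section 7.3.

## 6. Conclusions

Consistency of $L_2$Boosting follows from the decrease of its own loss, once the sample second moments and the correlations with the noise are uniformly controlled. The argument is the same for all step sizes, for univariate and multivariate responses, and for independent and dependent data. Its approximation term decays only logarithmically in the number of steps, so it does not replace the finer analyses that give polynomial rates.

## 7. Proofs

### 7.1. Proof of Theorem 1

The only probabilistic tool we quote is the inequality of Hoeffding (1963): an average of $n$ independent variables bounded in modulus by $b$ differs from its mean by more than $t$ with probability at most $2\exp(-nt^2/(2b^2))$.

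**A deterministic inequality**

Every linear map $\mathbf h$ has a unique expansion $\sum_{\mathbf g\in\mathcal G}\theta_{\mathbf g}\mathbf g$. Put $|\mathbf h|_1=\sum|\theta_{\mathbf g}|$ and

$$\eta=\max_{\mathbf g\in\mathcal G}|\langle \mathbf E,\mathbf g\rangle_{(n)}|,\qquad\delta=\max_{\mathbf g,\mathbf g'\in\mathcal G}|\langle \mathbf g,\mathbf g'\rangle-\langle \mathbf g,\mathbf g'\rangle_{(n)}|.$$

Expanding in the dictionary gives

$$\|\mathbf h\|_{(n)}\le|\mathbf h|_1,\qquad|\langle \mathbf h,\mathbf E\rangle_{(n)}|\le\eta|\mathbf h|_1,\qquad|\langle \mathbf h,\mathbf h'\rangle-\langle \mathbf h,\mathbf h'\rangle_{(n)}|\le\delta|\mathbf h|_1|\mathbf h'|_1.\tag{7.1}$$

**Lemma 1.** *Let $\mathbf f$ be any linear map and $\mathbf E=\mathbf Y-\mathbf f$. For $m\ge1$ and $H=|\mathbf f|_1+2\eta\sqrt m$,*

$$\|\hat{\mathbf f}^{(m)}-\mathbf f\|^2\le\frac{2H^2}{\sqrt{\nu\log(m+1)}}+6H\eta\sqrt m+4H^2\delta m.$$

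**Proof.** Write $\mathbf h_l=\mathbf f-\hat{\mathbf f}^{(l)}$ and $a_l=\max_{\mathbf g}|\langle \mathbf h_{l-1}+\mathbf E,\mathbf g\rangle_{(n)}|$. By (3.1), the excess loss

$$F_l=\|\mathbf h_l+\mathbf E\|_{(n)}^2-\|\mathbf E\|_{(n)}^2=\|\mathbf h_l\|_{(n)}^2+2\langle \mathbf h_l,\mathbf E\rangle_{(n)}$$

satisfies $F_{l-1}-F_l=\nu(2-\nu)a_l^2\ge\nu a_l^2$.

Let $V=(\nu\sum_{l=1}^m a_l^2)^{1/2}$. By Cauchy–Schwarz, $|\hat{\mathbf f}^{(l)}|_1\le\nu\sum_{i\le l}a_i\le V\sqrt l$ for $l\le m$. Summing the decreases of $F_l$ gives

$$V^2\le F_0-F_m\le\|\mathbf f\|_{(n)}^2+2\langle\hat{\mathbf f}^{(m)},\mathbf E\rangle_{(n)}\le|\mathbf f|_1^2+2\eta V\sqrt m.$$

Hence $V\le H$, and

$$|\mathbf h_{l-1}|_1,\ |\mathbf h_l|_1\le2H\sqrt l\qquad(1\le l\le m).\tag{7.2}$$

Since $\nu\sum_{l=1}^m a_l^2\le H^2$ and $\sum_{l=1}^m1/l\ge\log(m+1)$, some $l\le m$ has $\nu la_l^2\le H^2/\log(m+1)$. For this $l$,

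$$\begin{aligned}F_m\le F_{l-1}&=\langle \mathbf h_{l-1},\mathbf h_{l-1}+\mathbf E\rangle_{(n)}+\langle \mathbf h_{l-1},\mathbf E\rangle_{(n)}\\&\le(a_l+\eta)\,2H\sqrt l\le\frac{2H^2}{\sqrt{\nu\log(m+1)}}+2H\eta\sqrt m.\end{aligned}$$

Finally, $\|\mathbf h_m\|^2\le F_m+2\eta|\mathbf h_m|_1+\delta|\mathbf h_m|_1^2$ by (7.1), and (7.2) gives the claim. ∎

**Sufficiency of $\zeta_n=o_P(1)$**

Let

$$\Delta_n=\max_{j,j'}\Big|n^{-1}\sum_i x_{(i)j}x_{(i)j'}-\mathbb E[x_{(1)j}x_{(1)j'}]\Big|.$$

Hoeffding's inequality gives $P(\Delta_n>t)\le2p_n^2\exp(-nt^2/(2K^4))$, so $\Delta_n=O_P(n^{-\xi/2})$. With probability tending to one, therefore, all $\hat\sigma_j^2$ lie in $[1/2,2]$. On that event, (A2), (A3) and $|\Omega_{kv}|\le(\Omega_{kk}\Omega_{vv})^{1/2}$ yield

$$|\mathbf f|_1\le\sqrt{2w}\,D,\qquad\delta\le2\Delta_n,\qquad\zeta_n/\sqrt{2w}\le\eta\le\sqrt{2w}\,\zeta_n.\tag{7.3}$$

Suppose $\zeta_n=o_P(1)$. Choose positive $\varepsilon_n\to0$ with $P(\Delta_n+\zeta_n^2>\varepsilon_n)\to0$, and put $\bar m_n=\varepsilon_n^{-1/2}$. If $m_n\to\infty$ and $m_n\le\bar m_n$, then $\eta\sqrt{m_n}$ and $\delta m_n$ are $o_P(1)$, and $H=O_P(1)$. All three terms in Lemma 1 are then $o_P(1)$, which proves (4.1).

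**The noise in cases (a)–(c)**

We verify $\zeta_n=o_P(1)$ by a standard truncation. By (A3), $\zeta_n\le w\max_{j,k}|n^{-1}\sum_i x_{(i)j}e_{(i)k}|$. Take $T=n^\tau$ with $1/s<\tau<\xi/2$, and let $z_{ik}=e_{(i)k}\mathbf 1\{|e_{(i)k}|>T\}$.

The variables $x_{(i)j}(e_{(i)k}-z_{ik})$ are bounded by $KT$. Their means have modulus $|\mathbb E[x_{(i)j}z_{ik}]|\le KMT^{1-s}$. By Hoeffding's inequality, a union bound and (A1), their averages over $i$ are $O_P(Tn^{-\xi/2}+T^{1-s})=o_P(1)$, uniformly in $j$ and $k$. By (A4), it remains to show that

$$W_n=\max_k n^{-1}\sum_i|z_{ik}|=o_P(1).$$

Let $\varepsilon>0$.

(a) Fix an integer $r\ge(s-1)/(s\tau-1)$. The probability that some column of $(z_{ik})$ has $r$ or more non-zero entries is at most $q_n(nMT^{-s})^r$. The probability that some entry exceeds $\varepsilon n$ in modulus is at most $nq_nM(\varepsilon n)^{-s}$. Both bounds are $O(q_nn^{1-s})=o(1)$, and outside these two events $W_n\le r\varepsilon$.

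(b) Here $\mathbb EW_n\le\mathbb E\max_k|z_{1k}|\le T^{1-s}\,\mathbb E\max_k|e_{(1)k}|^s\to0$.

(c) Here $\mathbb E\exp(c|z_{ik}|/2)\le1+O(e^{-cT/2})$ uniformly in $k$. Markov's inequality gives $P(W_n>\varepsilon)\le q_n\exp(-cn\varepsilon/2+o(n))$, which tends to zero by (A1).

This completes the proof of all the consistency assertions.

**Necessity of $\zeta_n=o_P(1)$**

Assume (4.1), and take $m=m_n\to\infty$ with $m+1\le\bar m_n$ for large $n$ and $m=o(n^{\xi/2})$. Then $\|\mathbf h_m\|$, $\|\mathbf h_{m+1}\|$ and $\delta m$ are $o_P(1)$. On the event used for (7.3), $2^{-1/2}\le\|\mathbf g\|\le2^{1/2}$ for all $\mathbf g\in\mathcal G$. As $\|\mathbf h_m-\mathbf h_{m+1}\|=\nu a_{m+1}\|\mathbf g_{m+1}\|$, we get $a_{m+1}=o_P(1)$. By (7.1) and (7.2),

$$\eta\le a_{m+1}+\max_{\mathbf g}|\langle \mathbf h_m,\mathbf g\rangle_{(n)}|\le a_{m+1}+\sqrt2\,\|\mathbf h_m\|+2\delta\sqrt m\,|\mathbf f|_1+4\delta m\,\eta.$$

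Thus $(1-4\delta m)\eta\le o_P(1)$. Hence $\eta=o_P(1)$, and $\zeta_n=o_P(1)$ by (7.3). ∎

### 7.2. Proof of Proposition 1

Take $p_n=1$, $\mathbf B=\mathbf 0$ and $\boldsymbol\Gamma=\mathbf I$. Let the $x_{(i)}$ be uniform on $\{-1,1\}$, and let the $e_{(i)k}$ be i.i.d. and symmetric. Then (A1)–(A4) hold, and the products $x_{(i)}e_{(i)k}$ are again i.i.d. with the error law. Put $Z_k=n^{-1}\sum_i x_{(i)}e_{(i)k}$, so that $\zeta_n=\max_k|Z_k|$.

After response $k$ has been selected $r$ times, its coefficient is $(1-(1-\nu)^r)Z_k$. The first step selects a maximizer of $|Z_k|$. Therefore

$$\inf_{m\ge1}\|\hat{\mathbf f}^{(m)}-\mathbf f\|\ge\nu\zeta_n.$$

If $|e_{(i)k}|\ge nt$, then reversing the sign of this error changes $Z_k$ by at least $2t$. So, conditionally on the moduli of all errors, a column containing such an entry has $|Z_k|\ge t$ with probability at least $1/2$.

For (i), let $P(|e_{(i)k}|\ge t)=t^{-(s+1)}$ for $t\ge1$. Then $\mathbb E|e_{(i)k}|^s=s+1$. By independence of the columns, for each $t\ge1$,

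$$P(\zeta_n<t)\le\big(1-\tfrac12(nt)^{-(s+1)}\big)^{q_n}\to0.$$

For (ii), let $|e_{(i)k}|$ equal $n$ with probability $n^{-s}$, and $1$ otherwise. Then $\mathbb E|e_{(i)k}|^s\le2$, while

$$P(\zeta_n\ge1)\ge\tfrac12\big(1-(1-n^{-s})^{nq_n}\big)\ge\tfrac12\big(1-\exp(-q_nn^{1-s})\big).$$

The right side does not tend to zero. ∎

### 7.3. Proof of Theorem 2

We use two classical facts about mixing variables.

First, if the $\sigma$-fields generated by $U$ and $U'$ have strong mixing coefficient $\alpha$, then $|\mathrm{Cov}(U,U')|\le12\,\alpha^{1/2}(\mathbb EU^4\,\mathbb EU'^4)^{1/4}$ (Davydov (1968)).

Second, let $s$ be a positive integer and let $(Z_t)$ be centered and strictly stationary. Suppose that $\mathbb E|Z_t|^{2s+\gamma}$ and $\sum_{i\ge1}(i+1)^{s-1}\alpha(i)^{\gamma/(2s+\gamma)}$ are at most $C_0$. Then, for all $l$,

$$\mathbb E|Z_1+\dots+Z_l|^{2s}\le C_1l^s,\tag{7.4}$$

where $C_1$ depends only on $s$, $\gamma$ and $C_0$ (Yokoyama (1980, Theorem 1); see Rio (2017, Chapter 2) for a form with explicit dependence on the moments and mixing coefficients).

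**Sample second moments**

Write $p=p_n$ and $N=n-p$. For lags $0\le j,j'\le p$ and components $k,v$, put

$$Z_t=x_{(t-j)k}x_{(t-j')v}-\mathbb E[x_{(t-j)k}x_{(t-j')v}].$$

Let $\Delta_n$ now be the maximum of $|N^{-1}\sum_{t=p+1}^nZ_t|$ over all these choices. Along each residue class of $t$ modulo $p+1$, the $i$th mixing coefficient of $Z_t$ is at most $\alpha_n((p+1)i-p)\le\alpha_n(i)$. Apply (7.4) to each class and add the classes by Minkowski's inequality. This gives $\mathbb E|N^{-1}\sum_tZ_t|^{2s}=O((p/N)^s)$ uniformly, whence

$$\mathbb E\Delta_n^{2s}=O\big(p^2q_n^2(p/N)^s\big)=O\big(n^{2(1+d)-(s+2)\kappa}\big)=o(1).$$

**Truncation of the autoregression**

Let $\mathbf f_L=\sum_{j\le L}\mathbf A_j\mathbf x_{(t-j)}$. Because the coefficients depend on $n$, (B3) alone does not make $\mathbf f-\mathbf f_p$ small, so we choose the truncation point.

Let $b=\lfloor\sqrt p\rfloor$ and divide the lags $1,\dots,b^2$ into $b$ consecutive blocks of length $b$. In one block, say $(L-b,L]$, the absolute coefficients sum to at most $D/b$. The remainder $\boldsymbol\rho=\mathbf f-\mathbf f_L$ is uncorrelated with $\mathbf e_{(t)}$, so

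$$\|\boldsymbol\rho\|^2=\mathbb E[\boldsymbol\rho^T\boldsymbol\Omega(\mathbf x_{(t)}-\mathbf f_{L-b})]-\mathbb E[\boldsymbol\rho^T\boldsymbol\Omega(\mathbf f_L-\mathbf f_{L-b})].$$

The two factors in the first term are more than $b$ time points apart. By Davydov's inequality, (A3), (B3) and (B4), this term is $O(\alpha_n(b)^{1/2})$. The second term is $O(1/b)$. Since $\alpha_n(\cdot)$ is non-increasing, (B4) gives $b\,\alpha_n(b)^{\gamma/(2s+\gamma)}=O(1)$. Hence $\|\boldsymbol\rho\|\to0$.

**Application of Lemma 1**

Use Lemma 1 with the $N$ observations, the target $\mathbf f_L$ and the errors $\mathbf x_{(t)}-\mathbf f_L=\mathbf e_{(t)}+\boldsymbol\rho$. With probability tending to one, the sample second moments of the predictors are bounded away from zero and infinity. As in (7.3), we get $|\mathbf f_L|_1=O_P(1)$ and $\delta=o_P(1)$.

For $1\le j\le p$, the sample average of $x_{(t-j)v}(\boldsymbol\Omega(\mathbf x_{(t)}-\mathbf f_L))_k$ is within $w(1+D)\Delta_n$ of its mean. That mean equals $\mathbb E[x_{(t-j)v}(\boldsymbol\Omega\boldsymbol\rho)_k]$, which is $O(\|\boldsymbol\rho\|)$ uniformly by Cauchy–Schwarz. Thus $\eta=o_P(1)$.

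Choose $\bar m_n\to\infty$ with $\bar m_n(\delta+\eta^2)=o_P(1)$, as in Section 7.1. For $m_n\to\infty$ with $m_n\le\bar m_n$, Lemma 1 gives

$$\|\hat{\mathbf f}^{(m_n)}-\mathbf f\|\le\|\hat{\mathbf f}^{(m_n)}-\mathbf f_L\|+\|\boldsymbol\rho\|=o_P(1).\qquad∎$$
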